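# Nonlinear ICA Using Auxiliary Variables: Identifiability Depends on the Dimension of the Sources, Not Their Number

Claude

*Autonomous unpublished manuscript*

## Abstract

An observed auxiliary variable can make nonlinear ICA identifiable. The theorem of Hyvärinen, Sasaki and Turner (2019) needs $2n+1$ values of this variable to separate $n$ sources, and it needs smooth densities, smooth mixing, and a smooth invertible feature extractor. Here, we prove a theorem for arbitrary source distributions, arbitrary injective measurable mixing, and measurable features. The relevant quantity turns out to be the local dimension of the source distribution. With $m+1$ values and generic modulation, scalar sources are recovered wherever this dimension is below $m-1$, and for $m\ge2$ they are unidentifiable wherever it exceeds $m$. For sparse sources, the dimension is the number of active sources. Thus, $k+3$ values identify almost every sample with at most $k$ active sources, however large $n$ is. The theory also covers discrete, fractal and vector-valued sources.

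## 1 INTRODUCTION

In nonlinear ICA we observe
$$x=f(s),\qquad s=(s_1,\dots,s_n), \tag{1}$$
and try to recover the sources $s_i$ without knowing the mixing $f$. Independence of the sources is not enough for this (Hyvärinen and Pajunen, 1999). Building on methods for time series (Hyvärinen and Morioka, 2016, 2017), Hyvärinen, Sasaki and Turner (2019), henceforth HST, obtained identifiability from an auxiliary variable $u$ given which the sources are independent. They also showed that logistic regression finds the sources.

Their theorem asks for $2n+1$ values of $u$, a requirement that Teshima et al. (2020) conjectured could be weakened. It is particularly costly in sparse coding, where there may be thousands of sources but only a few are active in each sample. Sparse sources have no densities, so they also fall outside proofs that differentiate log-densities.

Here, we show that the number of values needed is generically set by the *dimension* of the sources. An inactive or discrete source has dimension zero, an active continuous scalar source has dimension one, and a fractal source lies in between. We prove that contrastive learning recovers the sources on samples whose total dimension is below a threshold given by the number of values of $u$. We also prove that no method can recover them on samples above it. For scalar sources, the two bounds differ by at most one.

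## 2 BACKGROUND

HST consider scalar sources with $\log p(s|u)=\sum_i q_i(s_i,u)$. Their Assumption of Variability says that at every $s$ there are values $u_0,\dots,u_{2n}$ for which the first and second derivatives of $q_i(\cdot,u_l)-q_i(\cdot,u_0)$ at $s_i$ form an invertible $2n\times 2n$ matrix.

Later results for general mixing keep a count proportional to the number of sources. Khemakhem et al. (2020) use $nk+1$ values for exponential families of order $k$. If only $n_s$ sources change with $u$, Kong et al. (2022) separate those with $2n_s+1$ values, and Li et al. (2023) identify their subspace with $n_s+1$.

Smaller counts are known when the mixing is restricted. It may be volume-preserving (Yang et al., 2022), sparse (Li et al., 2025), induced by an acyclic causal model (Montagna and Locatello, 2026), or linear (Lee et al., 2026). For piecewise affine mixing, Gaussian mixture or sparsity assumptions can be used (Kivva et al., 2022; Xu et al., 2024; Wu, 2026). Xi and Bloem-Reddy (2023) describe the indeterminacies of injective measurable mixing in terms of measure-preserving maps. We know of no earlier result for unrestricted mixing in which the count is set by the number of active sources, or by a dimension.

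Our approach is inspired by lossless analog compression. There, a generic *known* map is injective almost everywhere once it has more outputs than the dimension of its input (Wu and Verdú, 2010; Alberti et al., 2019; Barański et al., 2020). We treat each value of $u$ as one such output. Injectivity does not solve our problem, however, because the map is *unknown*. We must show that it has only one decomposition as a sum over components, and this is the main new step.

## 3 NONLINEAR ICA WITH ARBITRARY SOURCE DISTRIBUTIONS

### 3.1 Definition of generative model

Let $u$ take the values $0,\dots,m$, each with positive probability, where $m\ge1$. Source $i$ takes values in $S_i=\mathbb R^{k_i}$. Its law $\mu_i$ given $u=0$ is any Borel probability measure other than a point mass. Put $\mu=\bigotimes_i\mu_i$. For $u=1,\dots,m$, assume
$$P(ds\,|\,u)=Z_u^{-1}e^{L_u(s)}\mu(ds),\qquad L(s)=\sum_{i=1}^n\gamma_i(s_i), \tag{2}$$
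where the *modulations* $\gamma_i:S_i\to\mathbb R^m$ are Borel. This says only that the sources are conditionally independent and that their null sets do not depend on $u$. "Almost every" (a.e.) refers to these null sets.

The mixing $f$ is any injective Borel map into a Euclidean space.

### 3.2 Learning algorithm

We keep the algorithm of HST. Logistic regression is trained to tell $(x,u)$ from $(x,u^*)$, where $u^*$ is an independent copy of $u$. The regression function is
$$r(x,u)=\psi_0(x)+\sum_{j=1}^N\psi_j(h_j(x),u). \tag{3}$$
All functions are Borel. The features $h_j$ may be vector-valued, and $N$ need not equal $n$.

The Bayes-optimal $r$ is the log-density of $P(dx|u)$ with respect to $P(dx)$. It has the form (3) with $h=f^{-1}$. The term $\psi_0$ accounts for the marginal dependence of the sources; the form used by HST is the case $\psi_0=0$.

## 4 THEORETICAL ANALYSIS

### 4.1 Definition of dimensional variability

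Let $T$ be the disjoint union of the $S_i$, and let $\gamma:T\to\mathbb R^m$ equal $\gamma_i$ on $S_i$. We regard a source vector $s$ also as the $n$-point subset $\{s_1,\dots,s_n\}$ of $T$.

**Definition 1.** The *dimension* of $t\in S_i$ is
$$d(t)=\limsup_{\rho\to0}\frac{\log\mu_i(B(t,\rho))}{\log\rho}\in[0,\infty],$$
where $B(t,\rho)$ is the open ball. For finite $F\subset T$, put $d(F)=\sum_{t\in F}d(t)$. In particular, $d(s)=\sum_i d(s_i)$. Define $\underline d$ likewise with $\liminf$.

Atoms have dimension zero. By the differentiation theory of measures, $d(t)\le k_i$ for $\mu_i$-a.e. $t$. If $\mu_i$ is a mixture of a discrete and an absolutely continuous law, then $d=\underline d=k_i$ at almost every non-atom (see Mattila, 1995). We set $p=4m^2$ if every $\mu_i$ is such a mixture, and $p=\infty$ otherwise.

A *relation* on a finite set $F\subset T$ is an integer vector $v$ with $\sum_{t\in F}v_t\gamma(t)=0$. Let $\operatorname{rel}(F)$ be the largest number of linearly independent relations on $F$.

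**Definition 2.** The model has *dimensional variability* if, for every $K\ge1$ and $\mu^K$-a.e. $(s^1,\dots,s^K)$, every finite $F\subset T$ with at most $p$ points in each $S_i$ satisfies
$$m\cdot\operatorname{rel}(F)\le d\big(F\setminus(s^1\cup\dots\cup s^K)\big). \tag{4}$$

Each relation consists of $m$ equations, and a point $t$ offers $d(t)$ degrees of freedom for solving them. A point that was drawn at random offers none. So (4) excludes coincidences with more equations than unknowns. Its form resembles the predimension inequalities of Hrushovski (1993).

### 4.2 Theory below the threshold

Let $\kappa$ be the largest $k_i$ among sources that have exactly one atom, and let $\kappa=0$ if there is no such source. Define
$$\Omega=\begin{cases}\text{the whole source space},&\text{if } d(s)<m\text{ a.e.},\\ \{s: d(s)<m-\kappa\},&\text{otherwise.}\end{cases}$$
Our main result is the following, proven in Supplementary Material A.

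**Theorem 1.** *Assume*

1. *The data follow (1) and (2).*
2. *The model has dimensional variability.*
3. *The regression function (3) attains the Bayes risk.*
4. *The law of $h(x)$ has the same null sets as the product of the laws of the $h_j(x)$.*

*Then the sources can be partitioned into groups $I_1,\dots,I_N$, possibly empty, such that $h_j(x)$ and $(s_i)_{i\in I_j}$ are Borel functions of each other for a.e. $s\in\Omega$.*

*In particular, if no feature is a.e. constant on $\Omega$, then $N\le n$. If moreover $N=n$, the features equal the sources on $\Omega$, up to a permutation and component-wise invertible transformations.*

Assumption 4 says that all combinations of feature values occur. It is a measure-theoretic form of independent support (Wang and Jordan, 2021). Some such condition is needed, since one measurable feature could otherwise encode all of $x$, leaving the others arbitrary. It holds automatically in the setting of HST, where $s$ has a positive density and $h\circ f$ is a diffeomorphism of $\mathbb R^n$. We assume neither invertibility nor continuity of $h$.

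Theorem 1 is also an identifiability theorem. If a second model of the form (1), (2) with mixing $f'$ gives the same law of $x$ given $u$, then $h=f'^{-1}$ satisfies Assumptions 3 and 4.

Next we show that Assumption 2 is generic. Call a function *piecewise Lipschitz* if its domain is a countable union of Borel sets on each of which it is Lipschitz. Consider the perturbed modulations
$$\gamma_i(t)=\gamma_i^0(t)+\sum_{|\alpha|<p}\xi_{i\alpha}(\tanh t)^\alpha . \tag{5}$$
Here $\alpha$ is a multi-index and $\tanh$ acts coordinate-wise. The $\xi_{i\alpha}$ are independent and uniform on $[-c_\alpha,c_\alpha]^m$, where $c_\alpha>0$ and $\sum_\alpha c_\alpha(1+|\alpha|)<\infty$. The perturbation is bounded and can be arbitrarily small.

**Theorem 2.** *Assume that the $\gamma_i^0$ are piecewise Lipschitz and define a model (2). Then, for any $n$, $m$ and $\mu_1,\dots,\mu_n$, the model (5) has dimensional variability almost surely.*

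The proof is in Supplementary Material B. When $p$ is finite, (5) is an exponential family of finite order, and the conclusion holds for Lebesgue-almost all of its parameters.

### 4.3 Theory above the threshold

Put $\Omega^+=\{s:\underline d(s)>m\}$. The following converse is proven in Supplementary Material C.

**Theorem 3.** *Assume the setting of Theorem 2, with $m>\max_i k_i$. Then, almost surely, there is a Borel bijection $\tau$ of the source space such that*

1. *$\tau$ preserves $P(\cdot|u)$ for every $u$.*
2. *For every permutation $\pi$ and all Borel maps $\phi_i:S_i\to S_{\pi(i)}$, the set of $s\in\Omega^+$ with $\tau(s)_{\pi(i)}=\phi_i(s_i)$ for all $i$ is null.*

The mixing $f\circ\tau^{-1}$ with sources $\tau(s)$ therefore explains the data equally well, even with the same source distributions. Within our class of mixings, the sources are not identifiable on any non-null part of $\Omega^+$.

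### 4.4 Theory under the original assumption

Dimensional variability is not implied by the Assumption of Variability. However, the combinatorial part of our proof also applies under that assumption, and removes the differentiability of $f$ and $h$ from the theorem of HST. The proof is in Supplementary Material D.

**Theorem 4.** *Assume*

1. *The sources are scalar, with conditional log-densities $q_i(\cdot,u)\in C^2(\mathbb R)$ that satisfy the Assumption of Variability. The range of $u$ is arbitrary.*
2. *The maps $f$ and $h$ are homeomorphisms of $\mathbb R^n$.*
3. *The function (3) equals $\log p(s|u)-\log p(s)$ for all $x=f(s)$ and all $u$.*

*Then the features equal the sources up to a permutation and component-wise invertible transformations.*

## 5 DIFFERENT TYPES OF SOURCES

### 5.1 Sparse sources

Call a scalar source *sparse* if it is zero with probability strictly between 0 and 1, and has a density otherwise. For such sources, $\kappa=1$, and $d(s)$ is almost everywhere the number $\|s\|_0$ of active sources.

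**Corollary 1.** *Assume that two models with sparse sources and dimensional variability give the same law of $x$ given $u$, and that $m\ge3$. Then*

1. *They have the same number of sources.*
2. *Their sources agree, up to a permutation and component-wise invertible transformations, for almost every sample with $\|s\|_0\le m-2$.*
3. *If $E[\|s\|_0\,|\,u]\le A$ for all $u$, these samples have probability at least $1-\varepsilon$ given each $u$, provided that*
$$m\ge 1+A+\sqrt{2A\log(1/\varepsilon)}+\log(1/\varepsilon).$$

The proof is in Supplementary Material E. None of these bounds involves $n$. Conversely, Theorem 3 shows that samples with $\|s\|_0\ge m+1$ are generically unidentifiable.

For example, suppose that each source is active with probability $\beta$ given $u=0$, and let $n\to\infty$. By the law of large numbers, the identifiable fraction of that data tends to one if $\lim m/n>\beta$, and to zero if $\lim m/n<\beta$. The threshold $\beta$ is the Rényi information dimension of a source, as in analog compression (Wu and Verdú, 2010).

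### 5.2 Continuous and discrete sources

Suppose that some sources are absolutely continuous, with total dimension $c=\sum k_i$, and that the others are discrete. Then $d(s)=c$ almost everywhere, so $c+2$ values of $u$ generically recover all the sources. The discrete sources need no further values, however many there are. Vector-valued sources are included, so this also covers nonlinear independent subspace analysis.

### 5.3 Fractal sources

Let every $\mu_i$ be the Cantor measure, with $n\ge4$. Then $d=\underline d=n\log2/\log3$ almost everywhere, and this is never an integer. Theorems 1–3 leave no gap: the least number of values that generically gives identifiability is exactly $\lfloor n\log 2/\log 3\rfloor+2$.

## 6 CONCLUSION

We showed that each value of the auxiliary variable generically resolves one dimension of the source distribution. This replaces the count $2n+1$ by a count that can be arbitrarily smaller than $n$. It holds without densities and without continuity of the mixing or the features.

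Our theorems leave the boundary region between $\Omega$ and $\Omega^+$ open. For sparse sources, it consists of the samples with $m-1$ or $m$ active sources. Like the theorem of HST, our results concern the limit of infinite data and give no finite-sample rates.

---

# Supplementary Material

## A Proof of Theorem 1

### A.1 Preliminaries

We use two standard theorems (Kechris, 1995). An injective Borel map has a Borel image and a Borel inverse (Lusin–Souslin). A Borel set with countable sections is a countable union of Borel graphs (Lusin–Novikov). By the latter, the atoms of a conditional law can be listed by countably many Borel functions of the conditioning variable.

We also use two elementary facts and their conditional versions.

- **(F1)** Almost surely, if a random variable lies in a given countable set, its value is an atom of its law.
- **(F2)** Almost surely, if two independent random variables are equal, their value is an atom of both laws.

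A *formal sum* is a finite sum $v=\sum_t v_t[t]$ with $t\in T$ and integer coefficients. Put $\gamma(v)=\sum_t v_t\gamma(t)$ and $[s]=\sum_i[s_i]$, so that $L(s)=\gamma([s])$. Let $\mathcal A\subset T$ be the countable set of atoms of the $\mu_i$.

Inequality (4) implies $m\operatorname{rel}(F)\le d(F)$. In particular, a relation supported on $\mathcal A$, with at most $p$ points in each $S_i$, is zero.

When $p=4m^2$, we discard a null set of source values so that $d$ equals $k_i$ on all remaining non-atoms. Remarks in square brackets check that this value of $p$ suffices. They can be ignored when $p=\infty$.

**Lemma 1.** *Assume dimensional variability. Let $v(s)$ be a formal sum depending measurably on $s$ in a Borel set $E$. Suppose that $\gamma(v(s))$ takes countably many values and that $d(\operatorname{supp}v(s)\setminus s)<m$. [Suppose also that this dimension is at most $m-1$, and that $v(s)$ has at most $2m$ support points in each $S_i$.] Then there is a countable $C\subset T$ with $\operatorname{supp}v(s)\subset C$ for a.e. $s\in E$.*

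*Proof.* Let $C$ be the set of points that belong to $\operatorname{supp}v(s)$ with positive probability. It is countable because the supports are finite.

If the claim fails, there is a non-null $E'\subset E$ and a $D<m$ such that, on $E'$, the support is not contained in $C$, the vector $\gamma(v(s))$ is constant, and $d(\operatorname{supp}v(s)\setminus s)\le D$. Draw $s^1,\dots,s^K$ independently from $\mu$ conditioned on $E'$.

Each $v(s^k)$ has a support point outside $C$. Almost surely this point is in none of the other supports, so the $v(s^k)$ are linearly independent. The differences $v(s^k)-v(s^1)$ are thus $K-1$ independent relations. Applying (4) to the union of the supports gives $m(K-1)\le KD$, which is false for large $K$. [Take $D=m-1$ and $K=m+1$. Then $2mK\le4m^2$.] ∎

### A.2 Passing to feature coordinates

Put $H=h\circ f$ and $y=H(s)$. Let $\lambda_j$ be the law of $y_j$, and let $\lambda=\bigotimes_j\lambda_j$. By Assumption 4, a set is $\lambda$-null exactly when its preimage under $H$ is $\mu$-null. Probabilities concerning $y$ are computed under $\lambda$, so the $y_j$ are independent.

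The minimizer of the logistic risk is unique almost everywhere. Hence $r(x,u)-r(x,0)=L_u(s)-\log Z_u$. Absorbing the constants, we get Borel functions $\eta_j$ with
$$L(s)=\sum_{j=1}^N\eta_j(y_j)\quad\text{a.e.} \tag{6}$$

Let $S'$ be a Borel set of full measure on which (6) holds, and on which (4) holds with $K=1$. Suppose that $s,s'\in S'$ satisfy $H(s)=H(s')$ and $d(s')<m$. Then $[s]-[s']$ is a relation. If it were nonzero, (4) would give $m\le d(s')$. So $s=s'$.

It follows that $H$ maps $\{s\in S':d(s)<m\}$ bijectively onto a Borel set $G$, with a Borel inverse $\sigma$. It also follows that
$$H(s)\in G\iff d(s)<m\qquad(s\in S'). \tag{7}$$
We may assume that $\Omega$ is not null, so $G$ is not null.

When an index $j$ is fixed, we write $y=(a,b)$ with $a=y_j$ and $b=(y_l)_{l\ne j}$. On $G$, equation (6) then reads $L(\sigma(a,b))=\eta_j(a)+\eta'(b)$.

### A.3 Attaching each non-atom to one feature

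For $J\subset\{1,\dots,N\}$, call source $i$ *$J$-stable at $y\in G$* if the following event has positive probability: after redrawing the coordinates outside $J$, the point is still in $G$ and $\sigma_i$ is unchanged. In that case $\sigma_i(y)$ lies in a countable set determined by $y_J$.

For a.e. $y\in G$, stability has three properties.

1. Source $i$ is $\emptyset$-stable if and only if $\sigma_i(y)\in\mathcal A$.
2. If it is $J$-stable and $J\subset J'$, it is $J'$-stable.
3. If it is $J$-stable and $J'$-stable, it is $(J\cap J')$-stable.

The first two follow from (F1). For the third, we have $\sigma_i(y)=g(y_J)=g'(y_{J'})$ for one of countably many pairs of Borel functions $g,g'$. These two variables are independent given $y_{J\cap J'}$. By (F2), $\sigma_i(y)$ lies in a countable set determined by $y_{J\cap J'}$, and (F1) finishes the argument.

**Lemma 2.** *For all $i,j$ and a.e. $y\in G$, source $i$ is $\{j\}$-stable or $\{j\}^c$-stable at $y$.*

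*Proof.* Otherwise there is a non-null $E\subset G$ on which it is neither, and on which $d(\sigma(y))\le D<m$. Draw $a_1,\dots,a_K,b_1,\dots,b_K$ independently. By two applications of Jensen's inequality, all $K^2$ points $(a_k,b_l)$ lie in $E$ with probability at least $\lambda(E)^{K^2}>0$. On this event, write $s^{kl}=\sigma(a_k,b_l)$.

The $K^2$ values $s_i^{kl}$ are almost surely distinct. For two in the same row or column, this is the definition of $E$. Any other two come from independent points. Their equality would imply $\emptyset$-stability by (F2), and hence $\{j\}$-stability.

The formal sums $[s^{kl}]$ are therefore linearly independent. By (6),
$$[s^{kl}]-[s^{k1}]-[s^{1l}]+[s^{11}],\qquad 2\le k,l\le K,$$
are $(K-1)^2$ independent relations. So $m(K-1)^2\le K^2D$, which is false for large $K$. [Take $D=m-1$ and $K=2m$. This uses at most $4m^2$ points of each source.] ∎

Suppose that source $i$ is $\{j\}$-stable for no $j$. By Lemma 2, it is $\{j\}^c$-stable for every $j$, hence $\emptyset$-stable. If it is $\{j\}$-stable for two different $j$, it is again $\emptyset$-stable. Thus, for a.e. $y\in G$, every non-atom among the $\sigma_i(y)$ is $\{j\}$-stable for exactly one $j$. Collecting these terms gives
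$$[\sigma(y)]=R_0(y)+\sum_{j=1}^N R_j(y). \tag{8}$$
Here $R_0(y)$ is supported on $\mathcal A$. For $j\ge1$, $R_j(y)$ is a sum of distinct non-atoms, and it lies in a countable set determined by $y_j$.

### A.4 Removing the countable ambiguity

Fix $j\ge1$. Let $\mathcal R(a)$ be the set of values that $R_j(a,\cdot)$ takes with positive probability. By (F1), $R_j(a,b)\in\mathcal R(a)$ for a.e. $(a,b)\in G$. A source almost never equals a non-atom from a given countable set. Fubini's theorem therefore gives:

**(F3)** For each countable $C\subset T$ and a.e. $a$, no element of $\mathcal R(a)$ has a support point in $C$.

**Lemma 3.** *Almost everywhere on $G$, $R_j(y)$ is a function of $y_j$.*

*Proof.* Suppose not. By Fubini's theorem, we can fix $b,b'$ and a non-null Borel set $A$ with the following properties for all $a\in A$:

- The points $(a,b)$ and $(a,b')$ lie in $G$ and satisfy (8).
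- Both $R_j(a,b)$ and $R_j(a,b')$ belong to $\mathcal R(a)$.
- The difference $v(a)=R_j(a,b)-R_j(a,b')$ is nonzero.

Put $W=[\sigma]-R_j$. By (8), $W(a,b)$ and $W(a,b')$ take countably many values as $a$ varies. Hence so does
$$\gamma(v(a))=\eta'(b)-\eta'(b')-\gamma(W(a,b))+\gamma(W(a,b')).$$

Consider the map $s\mapsto v(H_j(s))$ on
$$E=\{\sigma(y): y\in G,\ y_j\in A,\ R_j(y)=R_j(y_j,b)\}.$$
For $s\in E$ and $a=H_j(s)$, the support of $R_j(a,b)$ is contained in $s$. So $\operatorname{supp}v(a)\setminus s$ is contained in $\sigma(a,b')$, whose dimension is below $m$. Lemma 1 applies and gives a countable set $C$. [There are at most two support points per source.]

Since $R_j(a,b)\in\mathcal R(a)$, the section of $H(E)$ at each $a\in A$ is non-null. Thus $\operatorname{supp}v(a)\subset C$ for a.e. $a\in A$. As $v(a)\ne0$, this contradicts (F3). ∎

### A.5 The shape of $G$

Let $A_j$ be the set of $a$ for which the section of $G$ at $y_j=a$ is non-null. By Lemma 3, after removing a null set from $A_j$, we can write $R_j(a)$ for the only element of $\mathcal R(a)$. Define the *weights*
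$$w_j(a)=\begin{cases}d(\operatorname{supp}R_j(a)),&a\in A_j,\\ \infty,&a\notin A_j,\end{cases}\qquad w(y)=\sum_j w_j(y_j).$$

**Lemma 4.** *Up to null sets, $G=\{w<m\}$, and $d(\sigma(y))=w(y)$ on $G$.*

*Proof.* Equation (8) gives $d(\sigma(y))=w(y)$ a.e. on $G$. Hence $G\subset\{w<m\}$ up to a null set.

For the converse, put $\zeta_j=\eta_j-\gamma(R_j)$ on $A_j$, and $\zeta_j=0$ elsewhere. Almost everywhere on $G$, the sum $\sum_j\zeta_j(y_j)=\gamma(R_0(y))$ lies in a fixed countable set. For each element $z$ of this set, apply (F2) to the independent variables $\zeta_j(y_j)$ and $z-\sum_{l\ne j}\zeta_l(y_l)$. This shows that $\zeta_j(y_j)$ is an atom of its law for a.e. $y\in G$. Sections over $A_j$ are non-null, so $\zeta_j$ takes countably many values outside a null set.

Now consider $s\in S'$ such that $y=H(s)$ has $w(y)<m$, and put
$$v(s)=[s]-\sum_{j\ge1}R_j(y_j).$$
Then $\gamma(v(s))=\sum_j\zeta_j(y_j)$ takes countably many values outside a null set, and $d(\operatorname{supp}v(s)\setminus s)\le w(y)<m$. [The $R_j(y_j)$ contain at most $m-1$ points in total.] By Lemma 1, $v(s)$ is almost always supported on a fixed countable set. By (F1) and (F3), it is then supported on $\mathcal A$.

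So the part of $[s]$ outside $\mathcal A$ equals $\sum_{j\ge1}R_j(y_j)$. This gives $d(s)=w(y)<m$, and $y\in G$ by (7). ∎

Let $w_j^*$ be the essential infimum of $w_j$, and put $w^*=\sum_jw_j^*$. By Lemma 4 and (7), $w^*$ is also the essential infimum of $d(s)$.

Let $G_0$ be a Borel subset of full measure in $G$ on which (8) holds with $R_j(y)=R_j(y_j)$ for all $j\ge1$. Every rectangle with its four corners in $G_0$ satisfies
$$[\sigma(a,b)]+[\sigma(a',b')]=[\sigma(a',b)]+[\sigma(a,b')]. \tag{9}$$
Indeed, the difference of the two sides is a relation by (6). The terms $R_1,\dots,R_N$ cancel, so this relation is supported on $\mathcal A$ and must be zero. [It has at most four points per source.] Identities of this kind are familiar from direct sum testing (Dinur and Golubev, 2019).

### A.6 Each source is a function of one feature

For $c\le m$, say that feature $j$ *moves source $i$ below $c$* if the following holds for a non-null set of triples $(a,a',b)$: the points $(a,b)$ and $(a',b)$ lie in $G_0\cap\{w<c\}$, and $\sigma_i(a,b)\ne\sigma_i(a',b)$.

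**Lemma 5.** *If no feature outside $J$ moves source $i$ below $c$, then $\sigma_i$ is a.e. a function of $y_J$ on $\{w<c\}$.*

*Proof.* Fix $\epsilon>0$. Draw $z$ independently of $y$ from $\lambda$, conditioned on $w_j(z_j)<w_j^*+\epsilon$ for all $j$. Replace the coordinates of $y$ outside $J$ by those of $z$, one at a time.

If $w(y)<c-N\epsilon$, then almost surely every intermediate point has weight below $c$, and lies in $G_0$ by Lemma 4. The triple $(a,a',b)$ at each step has a law that is absolutely continuous with respect to the product measure. So almost surely no step changes $\sigma_i$.

Fixing a typical $z$ shows that $\sigma_i$ is a.e. a function of $y_J$ on $\{w<c-N\epsilon\}$. Equivalently, it agrees at almost every pair of points of this set that share $y_J$. This property passes to the increasing union as $\epsilon\to0$. ∎

**Lemma 6.** *Suppose that distinct features $j$ and $l$ move source $i$ below $c_1$ and $c_2$, respectively. Then $c_1+c_2-w^*\ge m$, and $G$ does not have full measure.*

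*Proof.* By Fubini's theorem, there is a non-null set of pairs $(a,a')$ of values of $y_j$ that change $\sigma_i$ for a non-null set of $b$, with both points in $G_0\cap\{w<c_1\}$. For such a pair, both weights are less than $w_j^*+c_1-w^*$. By (9), the pair changes $\sigma_i$ for *every* $b$ for which both points lie in $G_0$. Likewise, there is a non-null set of such pairs $(e,e')$ of values of $y_l$, with weights less than $w_l^*+c_2-w^*$.

Consider the four points with $y_j\in\{a,a'\}$, $y_l\in\{e,e'\}$, and common remaining coordinates $z$. If $c_1+c_2-w^*<m$, restrict $z$ to a non-null set on which its weight is close enough to its essential infimum. Then all four points have weight below $m$, so almost every choice puts them in $G_0$. If $G$ has full measure, the same is true for unrestricted $z$.

In either case, the part of (9) in $S_i$ reads
$$[\sigma_i(a,e,z)]+[\sigma_i(a',e',z)]=[\sigma_i(a',e,z)]+[\sigma_i(a,e',z)].$$
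So $\sigma_i(a,e,z)$ equals one of the two values on the right. But it differs from both, by the choice of the pairs. ∎

We now assign each source $i$ to a feature $\pi(i)$.

*Case 1: $d(s)<m$ almost everywhere.* Put $c=m$. Here $G$ has full measure. Source $i$ is not constant, so by Lemma 5 with $J=\emptyset$, some feature $\pi(i)$ moves it below $c$. By Lemma 6, no other feature does.

*Case 2: otherwise.* Put $c=m-\kappa$. Since $\Omega$ is not null, $w^*<c$.

We claim that for each $\epsilon>0$, the source $s_i$ is not a.e. constant on $\{d(s)<w^*+\kappa+\epsilon\}$. This is clear if $\mu_i$ has no atoms, since the set is non-null. If $\mu_i$ has an atom, the essential infimum of $d(s_i)$ is zero. The other sources then have total dimension below $w^*+\epsilon$ with positive probability. If there are at least two atoms, $s_i$ can equal either of them. If there is exactly one, then $d(s_i)\le k_i\le\kappa$ almost everywhere, so $s_i$ is unrestricted, and $\mu_i$ is not a point mass. This proves the claim.

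By Lemma 5, for each small $\epsilon$ some feature moves source $i$ below $w^*+\kappa+\epsilon$. There are finitely many features, so one feature $\pi(i)$ does this for all small $\epsilon$.

Suppose that another feature moved source $i$ below $c$. It would do so below $c-\delta$ for some $\delta>0$. For $\epsilon<\delta$,
$$(c-\delta)+(w^*+\kappa+\epsilon)-w^*<m,$$
which contradicts Lemma 6.

In both cases, Lemma 5 shows that $\sigma_i$ is a.e. a Borel function of $y_{\pi(i)}$ on $\{w<c\}$. By Lemma 4 and (7), this set corresponds to $\Omega$. Putting $I_j=\pi^{-1}(j)$, we have Borel maps $\Phi_j$ with $s_{I_j}=\Phi_j(y_j)$ for a.e. $s\in\Omega$.

### A.7 Invertibility

For a.e. $y$ with $w(y)<c$, we have
$$H(\Phi_1(y_1),\dots,\Phi_N(y_N))=y, \tag{10}$$
with the sources put in their original order. Fix $j$. By Fubini's theorem, we can choose values $b^1,b^2,\dots$ of $(y_l)_{l\ne j}$ whose weights tend to $w^*-w_j^*$, such that (10) holds at $(a,b^k)$ for a.e. $a$ with $w(a,b^k)<c$.

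Remove these countably many exceptional null sets from $\{a: w_j(a)+w^*-w_j^*<c\}$. The remaining set contains $y_j$ for a.e. $y$ with $w(y)<c$. For any two of its points $a,a'$, equation (10) holds at both $(a,b^k)$ and $(a',b^k)$ when $k$ is large. Thus $\Phi_j(a)=\Phi_j(a')$ implies $a=a'$.

So $\Phi_j$ has a Borel inverse on this set, and $y_j$ is a Borel function of $s_{I_j}$ a.e. on $\Omega$. In particular, $y_j$ is constant there if $I_j$ is empty. The last two statements of the theorem follow by counting. ∎

## B Proof of Theorem 2

We adapt the covering method of Sauer et al. (1991) and its almost-everywhere version (Alberti et al., 2019; Barański et al., 2020).

Fix $K$. A violation of (4) consists of distinct points $t_1,\dots,t_q\in T$ and an integer matrix $M$ with $\nu\ge1$ independent rows, such that $M\gamma(t)=0$. Here $\gamma(t)$ has rows $\gamma(t_e)$. Call $t_e$ *free* if it is not a coordinate of one of the samples $s^k$. In a violation, the dimensions of the free points sum to less than $m\nu$.

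By taking a countable union, we may fix the following data:

- the number $q$, the matrix $M$, and the source to which each $t_e$ belongs;
- which points are free, and the sample from which each other point comes;
- for each free point, a piece $U_e$ on which $\gamma^0$ is Lipschitz and a rational $\delta_e>d(t_e)$, with $\sum_e\delta_e<m\nu$;
- an integer $\ell$ such that all $|t_e|\le\ell$, points of the same source are at least $1/\ell$ apart, and each free point $t_e\in S_i$ lies in
$$T_e=\{t\in U_e:\mu_i(B(t,\rho))\ge\rho^{\delta_e}\text{ for all }\rho<1/\ell\}.$$

For $\rho<1/(4\ell)$, choose a maximal $\rho$-separated subset of each $T_e$. The balls of radius $\rho/2$ around its points are disjoint, so it has at most $(\rho/2)^{-\delta_e}$ points. These nets depend on neither $\xi$ nor the samples.

Move each free point of a violation to a net point within distance $\rho$. The new tuple $t'$ is bounded by $\ell+1$, and its points in each source are at least $1/(2\ell)$ apart. The perturbation in (5) has a deterministic Lipschitz bound, so
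$$|M\gamma(t')|\le C\rho \tag{11}$$
for a deterministic constant $C$.

Fix any tuple $t'$ with these boundedness and separation properties. Polynomials of degree less than $q'$ interpolate arbitrary values at $q'$ distinct points, and $\tanh$ is injective. Hence $M\gamma(t')$ is a surjective affine function, with values in $\mathbb R^{m\nu}$, of the finitely many $\xi_{i\alpha}$ with $|\alpha|<\min(p,q)$. By compactness, the $m\nu$-th singular value of its linear part is bounded below uniformly in $t'$. These coefficients have a bounded density with bounded support. Conditioning on all other coefficients, we find that (11) has probability at most $C'\rho^{m\nu}$.

By a union bound, for any fixed samples, the probability that some such net tuple satisfies (11) is
$$O\big(\rho^{\,m\nu-\sum_e\delta_e}\big),$$
uniformly in the samples. This event is jointly measurable in $\xi$ and the samples. Intersecting along a sequence $\rho\to0$ shows that all violations lie in a jointly null set. Fubini's theorem and a union over $K$ complete the proof. ∎

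## C Proof of Theorem 3

**Step 1: almost surely, $L$ is injective on no non-null Borel subset of $\Omega^+$.** This is an energy argument of the kind used in the Marstrand–Mattila slicing theorems (Mattila, 1995).

A ball is contained in the product of the corresponding balls in the $S_i$. So $\Omega^+$ is covered by countably many bounded Borel sets $V$, each having an $\epsilon>0$ and an $\ell$ such that $\mu(B(s,\rho))\le\rho^{m+2\epsilon}$ for $s\in V$ and $\rho<1/\ell$. Fix one such set. Then
$$\iint_{V\times V}|s-s'|^{-m-\epsilon}\,\mu(ds)\,\mu(ds')<\infty. \tag{12}$$

For $s,s'\in V$, some scalar coordinate of $\tanh s-\tanh s'$ has absolute value at least a constant times $|s-s'|$. Condition on all coefficients in (5) except that of the corresponding monomial of degree one. This gives
$$\Pr_\xi\{|L(s)-L(s')|\le\rho\}\le C\rho^m|s-s'|^{-m}.$$
By (12), the quantity
$$\mathcal E_\rho=\rho^{-m}\iint_{V\times V}\mathbf 1\{|L(s)-L(s')|\le\rho\}\,|s-s'|^{-\epsilon}\,\mu(ds)\,\mu(ds')$$
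has bounded expectation. By Fatou's lemma, $\liminf_{k}\mathcal E_{1/k}<\infty$ almost surely.

Suppose that $L$ is injective on a non-null Borel subset of $V$. By Lusin's theorem, it is continuous and injective on a non-null compact set $V'\subset V$. Hence
$$\omega(\rho)=\sup\{|s-s'|:s,s'\in V',\ |L(s)-L(s')|\le\rho\}$$
tends to zero as $\rho\to0$. Partition the bounded set $L(V')$ into $O(\rho^{-m})$ cells of diameter at most $\rho$. By the Cauchy–Schwarz inequality, the pairs in $V'\times V'$ that map to a common cell have measure at least $c\rho^m$, for some $c>0$. Therefore $\mathcal E_\rho\ge c\,\omega(\rho)^{-\epsilon}\to\infty$, a contradiction.

**Step 2: construction of $\tau$.** Fix $\xi$ for which Step 1 and Theorem 2 hold. If $\Omega^+$ is null, take the identity. Otherwise, draw $s$ from $\mu$ conditioned on $\Omega^+$.

The conditional laws of $s$ given $L(s)$ are almost surely non-atomic. Indeed, by the Lusin–Novikov theorem, their atoms form a countable union of Borel sets on which $L$ is injective, and these are null by Step 1.

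We now use the Darmois construction (see Hyvärinen and Pajunen, 1999). Encode $s$ as a real number by a Borel injection. Let $U(s)$ be the conditional distribution function of this number given $L(s)$, evaluated at the number itself. Then $U$ is uniform and independent of $L$, and $(L,U)$ determines $s$ outside a null set.

Let $\tau$ keep $L$ fixed and replace $U$ by $U+\frac12$ modulo 1. This defines a Borel involution without fixed points on a subset of full measure in $\Omega^+$. Extend it by the identity. It preserves $\mu$ and $L$, so by (2) it preserves every $P(\cdot|u)$.

**Step 3: $\tau$ is nowhere component-wise.** Suppose that $s'=\tau(s)$ satisfies $s'_{\pi(i)}=\phi_i(s_i)$ for all $i$ on a non-null set $E\subset\Omega^+$. Put $v_i=[s_i]-[\phi_i(s_i)]$.

The variables $\gamma(v_i)$ are independent under $\mu$, and they sum to zero on $E$. By (F2), each takes countably many values on $E$, outside a null set. Since $s'$ has law $\mu$, for a.e. $s\in E$ we also have
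$$d(\operatorname{supp}v_i\setminus s)\le k_{\pi(i)}\le m-1.$$
By Lemma 1, the $v_i$ are supported on a fixed countable set. By (F1), applied to both $s$ and $s'$, they are supported on $\mathcal A$.

Thus $[s]-[s']=\sum_iv_i$ is a relation supported on $\mathcal A$, with at most two points per source. It must be zero. So $\tau(s)=s$ a.e. on $E$, which contradicts Step 2. ∎

## D Proof of Theorem 4

Put $\sigma=(h\circ f)^{-1}$. Fix $y^0$, and let $s^0=\sigma(y^0)$. Take $u_0,\dots,u_{2n}$ from the Assumption of Variability at $s^0$, and define
$$\gamma_i=\big(q_i(\cdot,u_l)-q_i(\cdot,u_0)\big)_{l=1}^{2n}.$$
The $2n$ vectors $\gamma_i'(s_i^0),\gamma_i''(s_i^0)$ are linearly independent. By Assumption 3, equation (6) holds everywhere.

On the convex set $|c-s_i^0|\le\delta$, $0\le v\le\delta^2$, consider the continuous function
$$\Gamma_i(c,v)=\gamma_i(c+\sqrt v)+\gamma_i(c-\sqrt v).$$
For $v>0$, its partial derivatives tend uniformly to $2\gamma_i'(s_i^0)$ and $\gamma_i''(s_i^0)$ as $\delta\to0$. Thus $\sum_i\Gamma_i(c_i,v_i)$ differs from an invertible linear map by a map with arbitrarily small Lipschitz constant. It is therefore injective for small $\delta$.

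The pair $(c,v)$ encodes the unordered pair $c\pm\sqrt v$. So, for $s,s'$ near $s^0$, the sum $L(s)+L(s')$ determines $[s]+[s']$. By (6), identity (9) then holds for every rectangle in a small cube around $y^0$.

As in Lemma 6, a change of one coordinate that changes $\sigma_i$ somewhere in the cube does so for all values of the other coordinates. Two such changes in different coordinates would contradict (9). Hence each $\sigma_i$ depends on at most one coordinate in the cube. Since $\sigma$ is injective, all $n$ coordinates are used, so the assignment is a permutation $\pi$.

This permutation is locally constant in $y^0$, hence constant on $\mathbb R^n$. Each $\sigma_i$ is then locally constant, and therefore constant, on every hyperplane where $y_{\pi(i)}$ is fixed. So $\sigma_i$ is a function of $y_{\pi(i)}$ alone, and it is invertible because $\sigma$ is. ∎

## E Proof of Corollary 1

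Let $s'=(s'_1,\dots,s'_N)$ be the sources of the second model. Apply Theorem 1 to that model, with the $s_i$ as features. Since $m\ge3$, we get $s_i=g_i(s'_{I_i})$ almost everywhere on $\{\|s'\|_0\le1\}$, for disjoint groups $I_i$.

The law of $x$ has exactly one atom. It corresponds both to $s=0$ and to $s'=0$, so $g_i(0)=0$ for all $i$ (with $g_i\equiv0$ if $I_i$ is empty). Therefore $\|s'\|_0\le1$ implies $\|s\|_0\le1$ almost everywhere.

Consequently, no $s'_j$ is a.e. constant on the set $\Omega$ of the first model. Theorem 1 gives $N\le n$, and by symmetry $N=n$. Its last statement now gives the second claim.

Given $u$, the count $\|s\|_0$ is a sum of independent indicators, with mean and variance at most $A$. Bernstein's inequality gives
$$P\big(\|s\|_0\ge A+\sqrt{2At}+t\ \big|\ u\big)\le e^{-t}.$$
Taking $t=\log(1/\varepsilon)$ shows that $P(\|s\|_0\ge m-1\,|\,u)\le\varepsilon$, which is the third claim. ∎
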